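# Estimation Without Detection in Sensor Networks with Unknown Sensor Defects: How Many Averages Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a sensor network in which each node observes an unknown scalar in Gaussian noise with probability $p$, and pure noise otherwise. Plain averaging has a variance that grows with the signal-to-noise ratio (SNR), and existing distributed remedies close a loop between defect detection and estimation. We ask what can be achieved without the loop, when the network only averages $m$ fixed functions of the readings. One average keeps the asymptotic variance bounded over all SNRs, and its best high-SNR variance is exactly $e^{u}$ times that of an ideal estimator that knows the defects, where $(1-u)e^u=p$ and $0<u<1$. Two averages match the ideal estimator at high SNR. With the best $m$ averages, the worst-case fraction of Fisher information lost over all SNRs is $\exp(-(\pi+o(1))\sqrt m)$, for every $p\in(0,1)$. Efficiency $1-\varepsilon$ therefore costs $(\pi^{-2}+o(1))\ln^2(1/\varepsilon)$ averages, whereas the method of moments needs at least order $\ln^3(1/\varepsilon)$.

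## I. Introduction

Average consensus is one of the simplest forms of cooperation in a wireless sensor network, but it is sensitive to faulty data. Zhou, Li, Kar, Huie, Poor and Cui [1] considered sensors that may report pure noise without knowing it. They observed that the error of the naive average grows with the SNR, and proposed the mixed detection-estimation (MDE) algorithm, in which each node repeatedly tests its reading against the current estimate. MDE differs from naive averaging in two ways: it processes the readings nonlinearly, and it feeds the estimate back into that processing. It is natural to ask how much the feedback is worth.

Related work falls into three groups. The first consists of closed-loop algorithms. Besides MDE, these include the classification-estimation scheme of [2] for faults of large variance and the distributed EM algorithm of [3].

The second group concerns estimation from prescribed averages. The information in a finite set of averages was defined by Kagan [4], and it governs the generalized method of moments [5]. Averages of exponentials were used for normal mixtures in [6], and averages of complex exponentials were used for sensor fusion in [7]. Sufficiently many of the latter give arbitrarily high efficiency [8]. More recently, finitely many polynomial moments were shown to be almost efficient for Gaussian latent-variable models in the low-SNR limit [9].

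The third group measures approximately sufficient statistics by their length in bits [10], with no requirement that they be averages.

To our knowledge, the best performance of $m$ arbitrary averages, uniformly over the SNR, has not been determined for this model. In this paper we find the exact high-SNR limits for one and two averages, and the exact exponent of the worst-case loss as $m$ grows. The converse results cover all square-integrable transformations. The achievability proof adapts interpolation by Blaschke products, a classical source of root-exponential rates [11], [12].

Section II gives the model and Section III the algorithm. Section IV states the main results, and Section V collects three lemmas. The theorems are proved in Sections VI–VIII. Section IX gives a numerical example, and Section X concludes.

## II. Network Model

As in [1], node $i\in\{1,\dots,n\}$ of a connected network observes $y_i=h_i\theta+w_i$. The target $\theta\in\mathbb R$ is deterministic and unknown. The $h_i$ are Bernoulli with known mean $p\in(0,1)$, the $w_i$ are centered Gaussian, and all these variables are independent. We scale the noise variance to one, so that $\mathrm{SNR}=\theta^2$.

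Let $q=1-p$ and $L=\ln(p/q)$, and let $\phi$ be the standard normal density. A reading has density

$$f_\theta(y)=q\phi(y)\big(1+e^{z_\theta(y)}\big),\qquad z_\theta(y)=\theta y-\theta^2/2+L. \tag{1}$$

The detector of [1] accepts a reading when $z_{\hat\theta}(y)\ge0$. The score is

$$s_\theta(y)=\partial_\theta\ln f_\theta(y)=\frac{y-\theta}{1+e^{-z_\theta(y)}}=\mathrm E_\theta[hw\mid y], \tag{2}$$

so the Fisher information $I(\theta)=\mathrm E_\theta s_\theta^2$ is at most $p$.

By the *asymptotic variance* of $\hat\theta$ we mean the variance of the limit law of $\sqrt n(\hat\theta-\theta)$, for fixed $\theta$. The two benchmarks of [1] are

$$\hat\theta_{\rm Naive}=\frac{\sum_i y_i}{np},\qquad \hat\theta_{\rm Ideal}=\frac{\sum_i h_iy_i}{\sum_i h_i}.$$

Their asymptotic variances are $(1+pq\theta^2)/p^2$ and $1/p$. The Cramér–Rao bound $1/I(\theta)$ lies between them.

## III. Open-Loop Averaging Algorithm

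An *$m$-average scheme* is a vector $g=(g_1,\dots,g_m)$ of real measurable functions with $\mathrm E_\theta g_j^2<\infty$ for all $\theta$. It may depend on $p$, but not on $\theta$ or $n$. After discarding redundant components, we assume that $1,g_1,\dots,g_m$ are linearly independent modulo null sets, and we write $\mathcal G$ for their span.

The mean $\mu(\theta)$ and covariance $\Sigma(\theta)$ of $g(y)$ are smooth in $\theta$, and $\Sigma(\theta)$ is positive definite. Following [4], put

$$I_g=\mu'^{\,T}\Sigma^{-1}\mu',\qquad V_g=1/I_g .$$

When $\mu_1'>0$ on $\mathbb R$, as in all our constructions, the network proceeds as follows.

*Step 1. Transformation.* Node $i$ computes $g(y_i)$ once.

*Step 2. Consensus.* Linear average consensus delivers $\bar g=n^{-1}\sum_i g(y_i)$ to every node.

*Step 3. Local decoding.* Each node sets $\tilde\theta=\mu_1^{-1}(\bar g_1)$, or $\tilde\theta=0$ if this is undefined, and outputs

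$$\hat\theta=\tilde\theta+V_g(\tilde\theta)\,\mu'(\tilde\theta)^T\Sigma(\tilde\theta)^{-1}\big(\bar g-\mu(\tilde\theta)\big). \tag{3}$$

Lemma 5 shows that (3) has asymptotic variance $V_g(\theta)$. It also shows that, for any scheme, no decoder improves on $V_g$ in the local minimax sense once the consensus carries an arbitrarily small error on the scale $n^{-1/2}$. We therefore define the worst-case loss

$$\ell(g)=\sup_{\theta\in\mathbb R}\Big(1-\frac{I_g(\theta)}{I(\theta)}\Big),\qquad \ell_m=\inf_g\ell(g),$$

where the infimum is over schemes with at most $m$ components.

With feedback the loss can be made zero: average the $y_i$, then average the scores at $\hat\theta_{\rm Naive}$, and take one Newton step [13, Sec. 5.7]. Thus $\ell_m$ is the price of leaving the loop open.

## IV. Main Results

Let $u_*\in(0,1)$ solve $(1-u)e^u=p$, and put

$$V_*=\frac{e^{u_*}}{p}=\frac1{1-u_*}.$$

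**Theorem 1.** *For $g(y)=\sinh(\lambda y)$ with $\lambda=\sqrt{u_*}$,*

$$V_g(\theta)=\frac{\sinh u_*}{u_*p^2}\operatorname{sech}^2(\lambda\theta)+V_*\tanh^2(\lambda\theta). \tag{4}$$

*Conversely, every one-average scheme satisfies $\limsup_{\theta\to\infty}V_g(\theta)\ge V_*$.*

Theorem 1 is proved in Section VI-A. The growth of the naive variance can thus be removed with no detection and no additional consensus variable. The remaining high-SNR penalty relative to $\hat\theta_{\rm Ideal}$ is the factor $e^{u_*}<e$, and no single average reduces it.

**Theorem 2.** *For $g(y)=(y^3,y^2)$, we have $V_g(\theta)=1/p+O(\theta^{-2})$ as $|\theta|\to\infty$. Moreover, for every $n$ and every realization of the $h_i,w_i$ with at least one valid node,*

$$\frac{\sum_i y_i^3}{\sum_i y_i^2}-\hat\theta_{\rm Ideal}\to0\qquad\text{as }|\theta|\to\infty .$$

This elementary result is proved in Section VI-B. Together with Theorem 1, it shows that two is the least number of averages giving the ideal high-SNR performance for which MDE was designed.

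**Theorem 3.** *For every $p\in(0,1)$,*

$$\lim_{m\to\infty}\frac{\ln\ell_m}{\sqrt m}=-\pi .$$

Theorem 3 is our main result and is proved in Section VII. It says that $(\pi^{-2}+o(1))\ln^2(1/\varepsilon)$ averages are necessary and sufficient for efficiency $1-\varepsilon$ at all SNRs simultaneously.

**Theorem 4.** *For the method of moments, $g=(y,y^2,\dots,y^m)$,*

$$\ell(g)\ge\exp\Big(-\big(\tfrac32+o(1)\big)(\pi^2m)^{1/3}\Big).$$

Theorem 4 is proved in Section VIII. Even with optimal weighting, the method of moments needs at least $\big(\frac{8}{27\pi^2}-o(1)\big)\ln^3(1/\varepsilon)$ averages, so it is suboptimal in order.

## V. Intermediate Results for Proofs

Since $\mathrm E_\theta s_\theta=0$ and $\mu'=\operatorname{Cov}_\theta(g,s_\theta)$, the quantity $I_g$ is the squared norm of the projection of $s_\theta$ onto $\mathcal G$ in $L^2(f_\theta)$. Combining this with (2) gives

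$$I-I_g=\min_{a\in\mathcal G}\int(s_\theta-a)^2f_\theta\,dy,\qquad p-I_g=\min_{a\in\mathcal G}\mathrm E_\theta\big(hw-a(y)\big)^2. \tag{5}$$

The first lemma follows from standard arguments, which are given in the Appendix.

**Lemma 5.** *(a) If $\mu_1'>0$ on $\mathbb R$, then (3) satisfies $\sqrt n(\hat\theta-\theta)\Rightarrow N(0,V_g(\theta))$ for every $\theta$.*

*(b) Let $g$ be any scheme, let $\delta>0$, and let $Z$ be an independent standard normal vector. Any estimators $\hat\theta_n$ based on $\bar g+\delta Z/\sqrt n$ satisfy*

$$\lim_{c\to\infty}\liminf_{n\to\infty}\sup_{|\theta'-\theta|\le c/\sqrt n}n\,\mathrm E_{\theta'}(\hat\theta_n-\theta')^2\ge V_g(\theta).$$

In the next two lemmas and in Sections VII and VIII, $\eta\in(0,1/20)$ is fixed and $\Lambda$ is sufficiently large. The target loss will be about $e^{-\Lambda}$. Implied constants depend only on $p$ and $\eta$.

**Lemma 6.** *Let $b\asymp\Lambda^{-1/2}$ and $\Lambda\le\rho=O(\Lambda^{3/2})$, and let $R=\{x+\mathrm iv:-1\le x\le2,\ |v|\le b\}$. There is a space of bounded real functions on $[0,1]$, of dimension at most $(1+2\eta)\rho+1$, with the following property. Every $F$ that is analytic on $R$ and real on the real axis can be approximated from this space, uniformly on $[0,1]$, with error at most*

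$$e^{-\pi b\rho+O(\ln\Lambda)}\max_R|F| .$$

*Proof.* Let $x_k$ run over $\rho^{-1}\mathbb Z\cap[-\eta,1+\eta]$, and put

$$B(\zeta)=\prod_k\tanh\frac{\pi(\zeta-x_k)}{4b}.$$

Take the span of the functions $B(x)/(x-x_k)$. The function $B$ is analytic on $R$, and its only zeros there are the simple zeros $x_k$. The residue theorem gives

$$F(x)-\sum_k\frac{F(x_k)B(x)}{B'(x_k)(x-x_k)}=\frac{B(x)}{2\pi\mathrm i}\oint_{\partial R}\frac{F(\zeta)\,d\zeta}{B(\zeta)(\zeta-x)} .$$

On the horizontal sides, $|B|=1$. On the vertical sides, $|B|\ge\tanh(\pi/(8b))^{2\rho}\ge1/2$. Hence the error at $x\in[0,1]$ is $O(b^{-1})|B(x)|\max_R|F|$.

The function $\gamma(x)=-\ln\tanh(\pi x/(4b))$ is positive and decreasing on $(0,\infty)$, with integral $\pi b/2$. For $j\le\eta\rho$, the $j$th node on either side of $x$ exists and lies within $j/\rho$ of $x$. Therefore

$$-\ln|B(x)|\ge2\sum_{1\le j\le\eta\rho}\gamma(j/\rho)\ge2\rho\int_{1/\rho}^{\eta}\gamma=\pi b\rho-O(\ln\Lambda).\qquad\blacksquare$$

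For the converse we need test functions whose correlation with $s_\theta$ is a prescribed wave packet in $\theta$. Put

$$\Theta=\sqrt{8\Lambda},\qquad \kappa=\Lambda^{3/4},\qquad D=\Lambda^{1/4},\qquad \Omega(t)=\frac{|t|}{4\pi}\Big(\Lambda-\frac{t^2}{8}\Big).$$

Call a real pair $(t,\omega)$ *admissible* if $\eta\Lambda^{3/2}\le|\omega|\le\Omega(t)$. This forces $4\pi\eta\sqrt\Lambda\le|t|\le\Theta$ and $\omega=O(\Lambda^{3/2})$. Define

$$\psi_{t,\omega}(\theta)=\exp\big(\mathrm i\omega\theta-\kappa(\theta-t)^2\big).$$

**Lemma 7.** *For each admissible pair there is a bounded, compactly supported $T_{t,\omega}:\mathbb R\to\mathbb C$ such that*

$$\int\frac{|T_{t,\omega}|^2}{\phi}\,dy\le e^{\Lambda+O(\kappa)} \tag{6}$$

*and*

$$\Big|\int s_\theta T_{t,\omega}\,dy-\psi_{t,\omega}(\theta)\Big|\le e^{-2\eta\Lambda}\qquad\text{for }1\le|\theta|\le2\Theta. \tag{7}$$

*Proof.* Complex conjugation changes the sign of $\omega$. Since $s_{-\theta}(-y)=-s_\theta(y)$, replacing $T(y)$ by $-T(-y)$ changes the signs of both $t$ and $\omega$. We may therefore assume $t,\omega>0$.

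For complex $y$ of large modulus, let

$$\vartheta(y)=y+y\sqrt{1+2(L-\mathrm i\pi)/y^2}=2y+\frac{L-\mathrm i\pi}{y}+O(|y|^{-3}).$$

This is the large root of $z_\vartheta(y)=\mathrm i\pi$. It is the decision boundary $r^+$ of [1], with $L$ replaced by $L-\mathrm i\pi$. Define the analytic function

$$T(y)=\frac1{2\pi\mathrm i}\,\frac{\vartheta(y)}{y-\vartheta(y)}\,\psi_{t,\omega}(\vartheta(y)).$$

Let $T_{t,\omega}$ equal $T$ on the real interval $|y-t/2|\le D$, and zero elsewhere.

Consider $y=x+\mathrm iv$ with $|x-t/2|\le D$ and $0\le v\le1$. Then $1/y=2/t+O(\Lambda^{-3/4})$, so

$$\operatorname{Re}\vartheta=2x+O(\Lambda^{-1/2}),\qquad \operatorname{Im}\vartheta=2v-2\pi/t+O(\Lambda^{-3/4}).$$

Also $\vartheta/(y-\vartheta)=-2+o(1)$. It follows that

$$\ln|T(x+\mathrm iv)|=\omega\Big(\frac{2\pi}{t}-2v\Big)-\kappa(2x-t)^2+O(\kappa). \tag{8}$$

On the support of $T_{t,\omega}$ we have $1/\phi\le e^{t^2/8+O(\kappa)}$. Admissibility gives $4\pi\omega/t+t^2/8\le\Lambda$, which proves (6).

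To prove (7), write $z_\theta(y)=\theta(y-x_\theta)$, where $x_\theta=\theta/2-L/\theta$. Choose $D'\in\{D/2,D\}$ so that both points $t/2\pm D'$ are at distance at least $1$ from $x_\theta$. Let $Q$ be the rectangle with base $[t/2-D',t/2+D']$ and height $2\pi/t$. By (8),

$$\ln|T|\le-2.2\,\eta\Lambda+O(\kappa)\quad\text{on the top of }Q,$$

$$\ln|T|\le\Lambda-\Lambda^{5/4}\quad\text{where }D/2\le|x-t/2|\le D .$$

In particular, the part of the integral outside the base of $Q$ is $o(e^{-2\eta\Lambda})$.

*Case 1: $x_\theta$ is outside the base.* Then $|\operatorname{Re}z_\theta|\ge1$ on $Q$, so $s_\theta$ is analytic and $O(\sqrt\Lambda)$ there. By Cauchy's theorem, the integral over the base is $o(e^{-2\eta\Lambda})$. So is $\psi_{t,\omega}(\theta)$, because $|\theta-t|\ge D-O(1)$.

*Case 2: $x_\theta$ is inside the base.* Then $\theta=t(1+o(1))$. The poles of $s_\theta$ are $x_\theta+(2k+1)\mathrm i\pi/\theta$ for $k\in\mathbb Z$. Exactly one of them, $y_\theta=x_\theta+\mathrm i\pi/\theta$, lies in $Q$, and its residue is $(y_\theta-\theta)/\theta$.

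The two roots of $z_\vartheta(y_\theta)=\mathrm i\pi$ are $\theta$ and $2y_\theta-\theta=o(1)$, so $\vartheta(y_\theta)=\theta$. Consequently

$$\oint_{\partial Q}s_\theta T\,dy=\psi_{t,\omega}(\theta).$$

On the vertical sides $|\operatorname{Re}z_\theta|\ge1$, and on the top $\operatorname{Im}z_\theta=2\pi+o(1)$. Thus $s_\theta=O(\sqrt\Lambda)$ on these three sides, and they contribute $o(e^{-2\eta\Lambda})$. This proves (7). $\blacksquare$

## VI. Proofs for Theorem 1 and Theorem 2

### A. One Average

For $g=\sinh(\lambda y)$ and $u=\lambda^2$, the Gaussian moment generating function gives

$$\mu=pe^{u/2}\sinh\lambda\theta,\qquad \mathrm E_\theta g^2=e^u\sinh u+pe^{2u}\sinh^2\lambda\theta .$$

Hence

$$V_g=\frac{\sinh u}{up^2}\operatorname{sech}^2\lambda\theta+\frac{e^u/p-1}{u}\tanh^2\lambda\theta,$$

which is (4) when $u=u_*$. Since $I\ge I_g$, this also shows that

$$\inf_\theta I(\theta)>0. \tag{9}$$

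For the converse, suppose that $V_g(\theta)\le V<V_*$ for all $\theta\ge\theta_0$. Let $G(\theta)=\mathrm E\,g(\theta+w)$, and subtract a constant from $g$ so that $G(0)=0$. Then

$$\mu=pG,\qquad \Sigma\ge p\,\mathrm E\,g(\theta+w)^2-p^2G^2 .$$

We have $G^{(k)}(\theta)=\mathrm E[g(\theta+w)\mathrm{He}_k(w)]$, where the Hermite polynomials $\mathrm{He}_k$ are orthogonal with $\mathrm E\,\mathrm{He}_k(w)^2=k!$. Bessel's inequality and $\Sigma\le V\mu'^2$ give

$$\frac1p\sum_{k\ge0}\frac{(G^{(k)})^2}{k!}\le G^2+VG'^2\qquad\text{on }[\theta_0,\infty). \tag{10}$$

The line $1+V_*u$ is tangent to $e^u/p$ at $u_*$. Therefore $e^u/p-1-Vu>0$ for all $u\ge0$. We can then choose $K\ge2$ and $c>0$ such that

$$\frac1p\sum_{k\le K}\frac{u^k}{k!}-1-Vu\ge c(1+u)\qquad\text{for all }u\ge0. \tag{11}$$

Indeed, the quadratic term suffices for large $u$, and the series converges uniformly on bounded sets.

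Let $N=G^2+G'^2$, which is positive on $[\theta_0,\infty)$ because $V_g$ is finite there. By (10), $|G^{(k)}|=O(\sqrt N)$ for $k\le K$, and so $|N'|=O(N)$. Thus

$$\nu=\limsup_{\theta\to\infty}\frac{\ln N(\theta)}{2\theta}$$

is finite. For $0<\epsilon<1$ and $\tau\ge\theta_0$, put

$$W(\theta)=e^{-\nu\theta}\operatorname{sech}(\epsilon(\theta-\tau)),\qquad M=\int_{\theta_0}^\infty NW^2\,d\theta<\infty .$$

Fix a smooth function $\chi$ that vanishes below $\theta_0$ and equals $1$ above $\theta_0+1$. Let $F=\chi GW$ and $\partial_\nu=d/d\theta+\nu$.

Every derivative of $\operatorname{sech}$ is bounded by a constant multiple of $\operatorname{sech}$. By Leibniz's rule, for $k\le K$,

$$\partial_\nu^kF=WG^{(k)}+O(\epsilon W\sqrt N)\qquad\text{on }[\theta_0+1,\infty).$$

On $[\theta_0,\theta_0+1]$, both $\partial_\nu^kF$ and $WG^{(k)}$ are $O(e^{-\epsilon\tau})$. Hence, with constants independent of $\epsilon$ and $\tau$,

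$$\|\partial_\nu^kF\|_2^2=\int_{\theta_0}^\infty(G^{(k)})^2W^2\,d\theta+O(\epsilon M+e^{-2\epsilon\tau}). \tag{12}$$

Plancherel's theorem gives $\|\partial_\nu^kF\|_2^2=\int(\nu^2+\xi^2)^k|\hat F(\xi)|^2d\xi$. Applying (11) with $u=\nu^2+\xi^2$, we obtain

$$\frac1p\sum_{k\le K}\frac{\|\partial_\nu^kF\|_2^2}{k!}-\|F\|_2^2-V\|\partial_\nu F\|_2^2\ge c\big(\|F\|_2^2+\|\partial_\nu F\|_2^2\big).$$

Substituting (12) and using (10) gives $cM\le O(\epsilon M+e^{-2\epsilon\tau})$. For a sufficiently small fixed $\epsilon$, this means $M=O(e^{-2\epsilon\tau})$.

On the other hand, $|N'|=O(N)$ shows that the interval $[\tau,\tau+1]$ contributes at least a constant times $N(\tau)e^{-2\nu\tau}$ to $M$. Therefore $N(\tau)=O(e^{2(\nu-\epsilon)\tau})$, which contradicts the definition of $\nu$. $\blacksquare$

### B. Two Averages

The function $a(y)=y^2(y-\theta)/\theta^2$ belongs to $\mathcal G$, and

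$$a(y)-hw=\begin{cases}2w^2/\theta+w^3/\theta^2,&h=1,\\ -w^2/\theta+w^3/\theta^2,&h=0.\end{cases}$$

By (5), $p-I_g=O(\theta^{-2})$, which is the first claim. For a fixed realization, $a(y_i)\to h_iw_i$ and $y_i^2/\theta^2\to h_i$. Hence

$$\frac{\sum y_i^3}{\sum y_i^2}-\theta=\frac{\sum a(y_i)}{\sum y_i^2/\theta^2}\to\frac{\sum h_iw_i}{\sum h_i}=\hat\theta_{\rm Ideal}-\theta.\qquad\blacksquare$$

## VII. Proof of Theorem 3

We first construct a scheme, then bound its loss, and finally prove the converse.

### A. Partition of the Real Axis

Let $Y=\sqrt{2\Lambda}$. For each integer $j$ with $|j|\le Y+1$, define the cell $J_j=[j,j+1)$ and the numbers

$$\theta_j=2|j|+\eta Y,\qquad b_j=\frac{(1-\eta)\pi}{\theta_j},\qquad \rho_j=\Lambda+\frac{(\Lambda-j^2/2)_+}{2\pi b_j}.$$

On $J_j$ take the translated space of Lemma 6 with parameters $b_j,\rho_j$, and extend its functions by zero. Let $\mathcal G$ be spanned by all these spaces and by the polynomials of degree at most $2k$, where $k=\lceil\Lambda\rceil$. We take $g_1(y)=y$, so that $\mu_1'=p>0$.

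Comparing the sum with an integral gives

$$\sum_j\rho_j=\frac{1}{2\pi^2(1-\eta)}\int_{-Y}^{Y}(2|y|+\eta Y)\Big(\Lambda-\frac{y^2}{2}\Big)dy+O(\Lambda^{3/2})=\frac{1+4\eta/3}{1-\eta}\,\frac{\Lambda^2}{\pi^2}+O(\Lambda^{3/2}).$$

Consequently

$$\dim\mathcal G\le(1+6\eta)\Lambda^2/\pi^2. \tag{13}$$

### B. Loss of the Scheme

We show that, uniformly in $\theta\in\mathbb R$,

$$I(\theta)-I_g(\theta)\le e^{-\Lambda+O(\sqrt\Lambda)}. \tag{14}$$

*Case 1: $|\theta|\le\Lambda$.* Since $y-\theta\in\mathcal G$, it suffices to approximate

$$r(y)=(y-\theta)-s_\theta(y)=\frac{y-\theta}{1+e^{z_\theta(y)}}.$$

Outside the cells we approximate $r$ by zero. There $|y|\ge Y$, and $r^2f_\theta\le(y-\theta)^2\phi$ by (1). This region contributes at most $e^{-\Lambda+O(\ln\Lambda)}$ to the first expression in (5).

Let $R_j=\{x+\mathrm iv:j-1\le x\le j+2,\ |v|\le b_j\}$. We claim that $r$ is analytic on $R_j$ and that

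$$\max_{R_j}|r|^2\cdot\sup_{J_j}f_\theta\le e^{-j^2/2+O(\sqrt\Lambda)}. \tag{15}$$

If $|\theta|\le\theta_j$, then $|\operatorname{Im}z_\theta|\le(1-\eta)\pi$ on $R_j$, so

$$|1+e^{z_\theta}|\ge\sin(\eta\pi/2)\,(1+e^{\operatorname{Re}z_\theta}).$$

Moreover, $\operatorname{Re}z_\theta$ varies by at most $3\theta_j=O(\sqrt\Lambda)$ over $R_j$. Together with (1), these facts give (15).

If $|\theta|>\theta_j$, then on $R_j$

$$\operatorname{Re}z_\theta\le|\theta|(2-\eta Y/2)+L\le-1 .$$

Thus $|r|=O(\Lambda)$ on $R_j$ and $f_\theta\le2\phi$ on $J_j$, and (15) holds again.

By Lemma 6 and (15), the cell $J_j$ contributes at most

$$\exp\big(-j^2/2-2\pi b_j\rho_j+O(\sqrt\Lambda)\big)\le e^{-\Lambda+O(\sqrt\Lambda)}.$$

Summing over the $O(\sqrt\Lambda)$ cells proves (14) in this case.

*Case 2: $|\theta|>\Lambda$.* Let

$$P(x)=\sum_{j=k}^{2k-1}\binom{2k-1}{j}x^j(1-x)^{2k-1-j}.$$

Then $P(x)+P(1-x)=1$ and $|P(x)|\le4^k|x|^k(1+|x|)^{k-1}$. Take $a(y)=(y-\theta)P(y/\theta)\in\mathcal G$, and write $x=w/\theta$.

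The error $|hw-a(y)|$ equals $|\theta(x-1)P(x)|$ when $h=0$, and $|\theta xP(-x)|$ when $h=1$. In both cases its square is at most $\theta^2\,64^k(x^{2k}+x^{4k})$. Using (5) and $\mathrm Ew^{2j}\le(2j)^j$, we get

$$I-I_g\le p-I_g\le2\theta^2(256k/\theta^2)^k\le e^{-\Lambda}.$$

This completes the proof of (14).

Given $m$, choose $\Lambda=\pi\sqrt{m/(1+6\eta)}$. By (9), (13) and (14), we have $\ell_m\le e^{-\Lambda+O(\sqrt\Lambda)}$. Letting $m\to\infty$ and then $\eta\to0$ gives

$$\limsup_{m\to\infty}\frac{\ln\ell_m}{\sqrt m}\le-\pi .$$

### C. Converse

Let $\mathcal A$ be the set of admissible pairs in $(1+\eta)\mathbb Z\times2\pi\mathbb Z$, so that $|\mathcal A|=O(\Lambda^2)$. Each lattice value of $t$ with $|t|\le\Theta$ has at least $(\Omega(t)-\eta\Lambda^{3/2})/\pi-2$ admissible frequencies. Since $\int_{-\Theta}^{\Theta}\Omega=\Lambda^2/\pi$,

$$|\mathcal A|\ge\frac{\Lambda^2/\pi-2\eta\Theta\Lambda^{3/2}}{(1+\eta)\pi}-O(\Lambda^{3/2})\ge(1-20\eta)\frac{\Lambda^2}{\pi^2}.$$

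Given $m$, choose $\Lambda$ so that the right-hand side equals $m+2$. Let $g$ be any scheme with at most $m$ components. Because $\dim\mathcal G<|\mathcal A|$, there are complex coefficients $c_{t,\omega}$, not all zero, such that

$$U=\sum_{\mathcal A}c_{t,\omega}T_{t,\omega}\qquad\text{satisfies}\qquad\int aU\,dy=0\quad\text{for all }a\in\mathcal G .$$

Normalize so that $\max|c_{t,\omega}|=1$, and let the maximum be attained at a pair with first coordinate $t_0$. By Parseval's identity on $[t_0-\frac12,t_0+\frac12]$, some $\theta$ in this interval satisfies

$$\Big|\sum_\omega c_{t_0,\omega}e^{\mathrm i\omega\theta}\Big|\ge1 .$$

Every other center $t$ is at distance at least $\frac12+\eta$ from $\theta$. Hence (7) gives

$$\Big|\int s_\theta U\,dy\Big|\ge e^{-\kappa/4}-|\mathcal A|\big(e^{-\kappa(1/2+\eta)^2}+e^{-2\eta\Lambda}\big)\ge\tfrac12e^{-\kappa/4}.$$

For any $a\in\mathcal G$, the Cauchy–Schwarz inequality and $f_\theta\ge q\phi$ now yield

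$$\tfrac14e^{-\kappa/2}\le\Big|\int(s_\theta-a)U\,dy\Big|^2\le\int(s_\theta-a)^2f_\theta\,dy\cdot\int\frac{|U|^2}{q\phi}\,dy. \tag{16}$$

By (6), the last factor is at most $|\mathcal A|^2e^{\Lambda+O(\kappa)}=e^{\Lambda+O(\kappa)}$. Using (5) and $I\le1$, we conclude that $\ell(g)\ge e^{-\Lambda-O(\kappa)}$, with constants independent of $g$.

Since $\kappa=o(\Lambda)$, letting $m\to\infty$ and then $\eta\to0$ gives

$$\liminf_{m\to\infty}\frac{\ln\ell_m}{\sqrt m}\ge-\pi.\qquad\blacksquare$$

## VIII. Asymptotic Analysis of the Method of Moments

We prove Theorem 4 by showing that a single test function is almost orthogonal to the polynomials of degree at most $m$. Choose

$$\Lambda=\tfrac32\big(\pi^2(1+\eta)^2m\big)^{1/3},\qquad t=\sqrt{8\Lambda/3},\qquad \omega=\Omega(t)=\sqrt{\frac{2\Lambda^3}{27\pi^2}} .$$

This pair is admissible, and $2\omega=(1+\eta)\sqrt m$.

Let $a$ be the projection of $s_t$ onto the polynomials of degree at most $m$ in $L^2(f_t)$. Then $\int a^2\phi\le1/q$. Expand $a$ in Hermite polynomials. For $0<\beta<1$, the Cauchy–Schwarz inequality and Mehler's formula give

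$$q|a(x+\mathrm iv)|^2\le\beta^{-m}\sum_{k\ge0}\frac{\beta^k|\mathrm{He}_k(x+\mathrm iv)|^2}{k!}=\frac{\beta^{-m}}{\sqrt{1-\beta^2}}\exp\Big(\frac{\beta x^2}{1+\beta}+\frac{\beta v^2}{1-\beta}\Big).$$

For $0\le v\le1$, take $\beta=\exp(-v/\sqrt m-1/m)$. This yields

$$\ln|a(x+\mathrm iv)|\le x^2/4+v\sqrt m+O(\ln m).$$

Let $T$ be the analytic function from the proof of Lemma 7. By (8), on the rectangle $|x-t/2|\le D$, $0\le v\le1$,

$$\ln|aT|\le-\eta v\sqrt m-\kappa(2x-t)^2+O(\Lambda).$$

Here $\sqrt m\asymp\Lambda^{3/2}$ and $\kappa D^2=\Lambda^{5/4}$. Thus $|aT|\le e^{-\Lambda}$ on the top and on the vertical sides, and Cauchy's theorem gives $\int aT_{t,\omega}\,dy\to0$.

Since $|\psi_{t,\omega}(t)|=1$, it follows from (7) that $\big|\int(s_t-a)T_{t,\omega}\,dy\big|\ge1/2$. Arguing as in (16), we obtain $\ell(g)\ge e^{-\Lambda-O(\kappa)}$. As $\eta$ is arbitrary, the theorem follows. $\blacksquare$

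## IX. Numerical Example

Take $p=1/2$, the value used in the simulations of [1]. Then $u_*\approx0.768$ and $\lambda\approx0.876$, and the one-average estimator is

$$\hat\theta=\frac1\lambda\operatorname{arsinh}\Big(\frac{e^{-u_*/2}}{np}\sum_i\sinh(\lambda y_i)\Big).$$

The following asymptotic variances are evaluated from the closed forms in Section II and (4).

| Estimator | SNR → 0 | 20 dB | 40 dB |
|---|---|---|---|
| Naive average | 4 | 104 | 10004 |
| One $\sinh$ average | 4.4 | 4.3 | 4.3 |
| Ideal | 2 | 2 | 2 |

By Theorem 2, the asymptotic variance with two averages tends to the ideal value $2$ as the SNR grows.

## X. Conclusions

We quantified the value of feedback between detection and estimation in a network with unknown sensor defects. One fixed average bounds the asymptotic variance, and two attain the ideal variance at high SNR. The best $m$ averages lose a fraction $\exp(-(\pi+o(1))\sqrt m)$ of the Fisher information in the worst case, a rate that the method of moments cannot reach.

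The variance statements concern the large-network limit at each fixed $\theta$. For fixed $n$, all sensors fail with probability $q^n$, so no estimator has a mean-squared error bounded in $\theta$. Theorem 3 is asymptotic in $m$, and we have not determined $\ell_m$ for small $m$.

## Appendix: Proof of Lemma 5

(a) The central limit theorem and the delta method give $\tilde\theta-\theta=O_P(n^{-1/2})$. The vector $A=V_g\Sigma^{-1}\mu'$ is continuous in $\theta$ and satisfies $A^T\mu'=1$. Expanding $\mu(\tilde\theta)$ in (3) therefore gives

$$\hat\theta-\theta=A(\theta)^T\big(\bar g-\mu(\theta)\big)+o_P(n^{-1/2}).$$

The claim follows because $A^T\Sigma A=V_g$.

(b) Let $\theta'=\theta+x/\sqrt n$ with $x$ fixed. For $|\theta'-\theta|\le1$ we have $f_{\theta'}\le2(f_{\theta-1}+f_{\theta+1})$, so Lindeberg's condition holds. Hence, under $\theta'$,

$$\sqrt n\big(\bar g-\mu(\theta)\big)\Rightarrow N\big(x\mu'(\theta),\Sigma(\theta)\big).$$

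After adding $\delta Z$, the densities converge pointwise, because they are expectations of a bounded continuous function. By Scheffé's lemma, the laws converge in total variation to $N(x\mu',\Sigma+\delta^2\mathrm{Id})$.

Give $x$ the uniform prior on $[-c,c]$. Estimates of $x$ may be clipped to this interval, so the squared loss is bounded. By dominated convergence, the Bayes risks converge to that of the limiting Gaussian shift model. This model has information

$$J=\mu'^{\,T}(\Sigma+\delta^2\mathrm{Id})^{-1}\mu'\le I_g,$$

and its Bayes risk tends to $1/J\ge V_g$ as $c\to\infty$, with $1/0=\infty$. The maximal risk is at least the Bayes risk, which proves the claim. $\blacksquare$

## References

[1] Q. Zhou, D. Li, S. Kar, L. Huie, H. V. Poor, and S. Cui, "Learning-based distributed detection-estimation in sensor networks with unknown sensor defects," arXiv:1510.02371, 2015.

[2] F. Fagnani, S. M. Fosson, and C. Ravazzi, "A distributed classification/estimation algorithm for sensor networks," arXiv:1206.3793, 2012.

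[3] S. Silva Pereira, R. López-Valcarce, and A. Pagès-Zamora, "Parameter estimation in wireless sensor networks with faulty transducers: A distributed EM approach," *Signal Processing*, vol. 144, 2018.

[4] A. M. Kagan, "Fisher information contained in a finite-dimensional linear space, and a correctly posed version of the method of moments," *Problemy Peredachi Informatsii*, vol. 12, no. 2, pp. 20–42, 1976.

[5] L. P. Hansen, "Large sample properties of generalized method of moments estimators," *Econometrica*, vol. 50, 1982.

[6] R. E. Quandt and J. B. Ramsey, "Estimating mixtures of normal distributions and switching regressions," *J. Amer. Statist. Assoc.*, vol. 73, 1978.

[7] C. Tepedelenlioğlu and A. B. Narasimhamurthy, "Universal distributed estimation over multiple access channels with constant modulus signaling," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[8] A. Feuerverger and P. McDunnough, "On the efficiency of empirical characteristic function procedures," *J. Roy. Statist. Soc. B*, vol. 43, 1981.

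[9] A. Balanov, T. Bendory, and D. Edidin, "The generalized method of moments is (almost) statistically efficient in low-SNR Gaussian latent-variable models," arXiv:2605.30095, 2026.

[10] M. Hayashi and V. Y. F. Tan, "Minimum rates of approximate sufficient statistics," arXiv:1612.02542, 2016.

[11] D. J. Newman, "Rational approximation to $|x|$," *Michigan Math. J.*, vol. 11, 1964.

[12] S. D. Fisher and C. A. Micchelli, "The $n$-width of sets of analytic functions," *Duke Math. J.*, vol. 47, 1980.

[13] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge University Press, 1998.
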